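# Singular Responsive Distributions of G-normal Random Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X\sim\mathcal N(0,[\underline\sigma^2,\overline\sigma^2])$ be a one-dimensional $G$-normal random variable with $0<\underline\sigma<\overline\sigma$. Pei, Peng, Yue and Zheng associate with a bounded measurement $\phi$ its *responsive distribution* $\mu_\phi$, the terminal law of the optimally controlled diffusion, so that
$$\mathbb E[\phi(X)]=\int_{\mathbb R}\phi\,d\mu_\phi .$$
They approximate $\mu_\phi$ in the weak\* sense by a forward trinomial tree. We determine how smooth $\phi$ must be to guarantee that $\mu_\phi$ has a density and that the tree converges in total variation.

Among Denjoy–Carleman classes with log-convex weights, the exact threshold is quasianalyticity. For every nonconstant $\phi$ in a quasianalytic class, $\mu_\phi$ has a density, and the tree densities converge to it in $L^1$ at any fixed, strictly stable mesh ratio. Every non-quasianalytic class, including each Gevrey class of order greater than one, contains for each $\varepsilon>0$ a compactly supported $\phi$ such that $\mu_\phi$ gives mass at least $1-\varepsilon$ to a Lebesgue-null set.

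The mass $1-\varepsilon$ cannot be raised to $1$ for any nonconstant $\phi\in C_b^2$. In contrast, $\mu_\phi$ is purely singular for a generic $\phi$ in the $C^{1,\alpha}$-closure of $C_c^\infty$, for every $0<\alpha<1$.

## 1 Introduction

Peng's theory of sublinear expectations [12] describes random quantities whose volatility is known only to lie in an interval $[\underline\sigma,\overline\sigma]$. Its counterpart of the Gaussian is the $G$-normal random variable $X$. For a bounded continuous measurement $\phi$, the function $u(\tau,x)=\mathbb E[\phi(x+\sqrt\tau X)]$ solves the $G$-heat equation
$$u_\tau=G(u_{xx}),\qquad u(0,\cdot)=\phi,\qquad G(v)=\tfrac12(\overline\sigma^2v^+-\underline\sigma^2v^-).\tag{1.1}$$
We work in dimension one and assume $0<\underline\sigma<\overline\sigma$ throughout.

No single probability law represents $X$. Pei, Peng, Yue and Zheng [11] observed that each measurement selects one, through the control problem underlying (1.1).

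**Definition 1.1 (Responsive distribution [11]).** Let $\sigma^*(t,x)=\overline\sigma$ where $u_{xx}(1-t,x)\ge0$, and $\sigma^*(t,x)=\underline\sigma$ elsewhere. The responsive distribution $\mu_\phi$ is the law of $X_1^*$, where
$$dX_t^*=\sigma^*(t,X_t^*)\,dW_t,\qquad X_0^*=0.\tag{1.2}$$

They compute $\mu_\phi$ by coupled backward and forward trinomial trees and obtain weak\* convergence [11, Theorem 4.3]. The existence of a density is a proviso in their definition. Their experiments display densities, and for $\phi(x)=\sin3x$ they indicate convergence in $L^2$. This raises two questions. Does a smooth measurement always produce a density? Can weak\* convergence be improved to convergence of densities?

Earlier work on singularity concerns volatilities that may be prescribed freely. Fabes and Kenig [4] and Safonov [15] constructed continuous nondegenerate coefficients with singular transition laws. Hu, Wang and Zheng [8], Krylov [10], and Hu and Sun [7] bounded the largest probability of a short interval. None of these results decides the questions above, because the volatility in (1.2) is dictated by $\phi$ through a smoothing equation. Indeed, $u_{xx}$ is Lipschitz in space at positive times (Song [16]). We know of no earlier example of a smooth measurement whose optimal law has a singular part.

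We answer both questions on the Denjoy–Carleman scale. Let $M=(M_k)_{k\ge0}$ be positive and log-convex with $M_0=1$, and set
$$C\{M\}=\{\phi\in C^\infty(\mathbb R):\ \|\phi^{(k)}\|_\infty\le Ab^kM_k\text{ for some }A,b>0\text{ and all }k\}.$$
The class is *quasianalytic* if no nonzero member vanishes to infinite order at a point. By the Denjoy–Carleman theorem [14, Chapter 19], this is equivalent to
$$\sum_{k\ge1}M_{k-1}/M_k=\infty .\tag{1.3}$$
Our main result, Theorem 5.2, says that each question has a positive answer for all nonconstant $\phi\in C\{M\}$ if and only if (1.3) holds. Here the tree has a fixed, strictly stable mesh ratio. When (1.3) fails, the singular part can have mass arbitrarily close to one, however narrow the volatility interval. Thus $M_k=(k!)^s$ allows such examples for every $s>1$, and none for $s=1$. A contrast between smooth and analytic data is also known in deterministic optimal control; see Sussmann [18].

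The difficulty is that $\mu_\phi$ has a continuous density wherever $\phi''\ne0$. Singular mass must therefore be collected where the measurement has no curvature. We arrange for the nonlinear flow to create the required oscillations of the control from curvature placed elsewhere. We prove that this can be done within time $\tau$ at a cost $e^{K/\tau}$. After rescaling, this cost is outweighed by the Gaussian decay of the influence of the rest of the measurement, so the construction can be iterated.

Section 2 fixes the setting, and Section 3 proves the positive result. Section 4 establishes the steering estimate. Section 5 constructs the singular examples, and Section 6 concludes. Three technical proofs are given in Appendix A.

## 2 Responsive Distributions and the Coupled Trinomial Trees

This section collects the facts about the control problem and its discretization that we use. Write $\underline a=\underline\sigma^2/2$ and $\overline a=\overline\sigma^2/2$. The supremum norm is $\|\cdot\|$, and $|F|$ is the Lebesgue measure of $F$. Unless stated otherwise, the constants $c,C>0$ depend only on $\underline\sigma,\overline\sigma$.

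### 2.1 The control problem

A continuous martingale $Y$ is *admissible* if $d\langle Y\rangle_t=\sigma_t^2dt$ with $\sigma_t\in[\underline\sigma,\overline\sigma]$. Let $\mathcal P$ be the set of laws of $Y_1$ for admissible $Y$ with $Y_0=0$. Write $S_\tau\phi=u(\tau,\cdot)$. The following facts are standard.

**(P1)** $S_\tau\phi(x)$ is the supremum of $E[\phi(Y_\tau)]$ over admissible $Y$ with $Y_0=x$. The operators $S_\tau$ form a monotone, sublinear contraction semigroup. The set $\mathcal P$ is convex and weakly compact [3, 12].

**(P2)** The solution $u$ is $C^{1,2}$ for $\tau>0$. Let $G^\nu$ be a mollification of $G$, normalized by $G^\nu(0)=0$, with $\|G^\nu-G\|\le\nu$. The corresponding solutions $u^\nu$ are smooth for $\tau>0$ and satisfy $|u^\nu-u|\le\nu\tau$. Away from $\tau=0$, the functions $u_\tau^\nu$ and $u_{xx}^\nu$ are bounded and Hölder continuous, uniformly in $\nu$. For fixed $\nu$, periodic data bounded in $C^\infty$ give solutions bounded in $C^\infty([0,1]\times\mathbb R)$. See [19] and [16, Section 2].

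**(P3)** For admissible $Y$ with $Y_0=0$, the process $u(1-t,Y_t)$ is a supermartingale with drift $\frac12\sigma_t^2u_{xx}-G(u_{xx})$. It is a martingale exactly when $Y$ maximizes $E[\phi(Y_1)]$. Every admissible process satisfies
$$\Pr\Big(\sup_{t\le s\le t+\tau}|Y_s-Y_t|\ge d\ \Big|\ \mathcal F_t\Big)\le2e^{-d^2/(2\overline\sigma^2\tau)}.\tag{2.1}$$

**(P4)** For admissible $Y$, the path $(t,Y_t)$ almost surely spends zero time in any given Lebesgue-null set [9, Chapter 2]. For Borel $\sigma(t,x)\in[\underline\sigma,\overline\sigma]$, the equation $dY=\sigma(t,Y)\,dW$ has a weak solution, unique in law [17, Exercises 7.3.2–7.3.3].

For $\ell,\gamma\in(0,1]$, put $O_{\ell,\gamma}=\ell\mathbb Z+[-\gamma\ell,\gamma\ell]$. The next lemma is a periodic version of the barrier estimate in [8].

**Lemma 2.1.** Let $\theta=\underline\sigma^2/\overline\sigma^2$. Then $\mu(x_0+O_{\ell,\gamma})\le C\gamma^\theta$ for all $\mu\in\mathcal P$ and $x_0\in\mathbb R$. In particular, $\mu$ has no atoms.

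*Proof.* The function $v(s,x)=s^{-\theta/2}e^{-x^2/(2\overline\sigma^2s)}$ satisfies $v_s\ge av_{xx}$ for every $a\in[\underline a,\overline a]$. Hence
$$\sum_{j\in\mathbb Z}v(1-t+\gamma^2\ell^2,\ Y_t-x_0-j\ell),\qquad1-\ell^2\le t\le1,$$
is a positive supermartingale. It starts below $C\ell^{-\theta}$, and it ends above $c(\gamma\ell)^{-\theta}$ if $Y_1\in x_0+O_{\ell,\gamma}$. $\square$

**Proposition 2.1 (Uniqueness and stability).** Let $\phi\in C_b(\mathbb R)$ be nonconstant. Then $\mu_\phi$ is the only maximizer of $\int\phi\,d\mu$ over $\mathcal P$. If $\|\phi_n-\phi\|\to0$, then $\mu_{\phi_n}\to\mu_\phi$ weakly.

The proof, in Appendix A.3, shows that $u_{xx}\neq0$ almost everywhere.

### 2.2 The coupled trees

Let $\Delta t=1/N$, $t_n=n\Delta t$, $x_i=ih$, and $(Dv)_i=v_{i+1}-2v_i+v_{i-1}$.

**Assumption 2.1 (Strict stability).** The ratio $\lambda=\Delta t/h^2$ is fixed, and $\lambda\overline\sigma^2<1$.

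The backward tree of [11] is
$$U_i^N=\phi(x_i),\qquad V^n=h^{-2}DU^n,\qquad U^n=U^{n+1}+\Delta t\,G(V^{n+1}).$$
Its control $\sigma_i^n$ is $\overline\sigma$ if $V_i^{n+1}>0$ and $\underline\sigma$ if $V_i^{n+1}<0$. Ties may be broken arbitrarily. The forward tree is
$$p_i^0=\mathbf 1_{\{i=0\}},\qquad p^{n+1}=p^n+\tfrac\lambda2D\big((\sigma^n)^2p^n\big).\tag{2.2}$$
The *tree density* $f_h$ equals $p_i^N/h$ on $(x_i-h/2,x_i+h/2]$.

**Lemma 2.2 (cf. [11, Theorem 4.3]).** Under Assumption 2.1, $f_h\,dx\to\mu_\phi$ weakly for every nonconstant bounded Lipschitz $\phi$.

*Proof.* The laws $p^N$ have bounded second moments, so they are tight. For bounded Lipschitz $g$, dynamic programming bounds $\sum_ip_i^Ng(x_i)$ by the root value of the backward tree with datum $g$, with equality for $g=\phi$. This root value tends to $\mathbb E[g(X)]$ [11, Theorem 3.1].

Every limit point $\mu$ thus satisfies $\int g\,d\mu\le\mathbb E[g(X)]$, with equality for $\phi$. By (P1) and the Hahn–Banach theorem, $\mu\in\mathcal P$. Proposition 2.1 gives $\mu=\mu_\phi$. $\square$

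## 3 Convergence of Densities for Quasianalytic Measurements

We first show that the discrete control is locally constant near maturity wherever $\phi$ is curved. A local limit theorem then gives convergence of the densities. Assumption 2.1 is in force throughout this section.

**Lemma 3.1.** Let $\phi\in C_b^2(\mathbb R)$ and $\phi''(x_*)\ne0$. There are $\rho,\tau_*>0$ and $\sigma\in\{\underline\sigma,\overline\sigma\}$ such that, for all small $h$,
$$\sigma_i^n=\sigma\quad\text{whenever }|x_i-x_*|\le2\rho\text{ and }1-t_n\le\tau_* .$$

*Proof.* The recursion $V^n=V^{n+1}+\lambda DG(V^{n+1})$ preserves order, because $2\lambda\overline a\le1$. Suppose $\phi''(x_*)>0$, and set
$$B_i^n=b-A(x_i-x_*)^2-2\overline aA(1-t_n).$$
For small $b>0$ and large $A$, we have $G(V^N)\ge B^N$ for all small $h$. Since $G^{-1}$ has slope at least $1/\overline a$,
$$G^{-1}(B^n)-G^{-1}(B^{n+1})\le-2A\Delta t=\lambda DB^{n+1}.$$
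Backward induction gives $G(V^n)\ge B^n$, which proves the claim. If $\phi''(x_*)<0$, use $-B$ as an upper barrier. $\square$

Write $d_{TV}(\mu,\mu')=\sup_F|\mu(F)-\mu'(F)|$, and let $\mu_\phi^{\mathrm s}$ be the singular part of $\mu_\phi$.

**Theorem 3.1.** Let $\phi\in C_b^2(\mathbb R)$ be nonconstant, and let $\Omega=\{\phi''\ne0\}$. On $\Omega$, the measure $\mu_\phi$ has a continuous density $f_\phi$, and $f_h\to f_\phi$ locally uniformly. Moreover, $\mu_\phi(\Omega)>0$ and
$$\mu_\phi^{\mathrm s}(\mathbb R)\ \le\ d_{TV}(f_h\,dx,\mu_\phi)\ \le\ \mu_\phi(\{\phi''=0\})+o(1).\tag{3.1}$$

*Proof.* Fix $x_*\in\Omega$ and take $\rho,\tau_*,\sigma$ from Lemma 3.1. Constants in this proof may also depend on $\lambda$ and $\rho$.

Let $\Pi_j$ be the $j$-step law of the trinomial walk with constant volatility $\sigma$. Its one-step characteristic function is $1-\lambda\sigma^2(1-\cos\xi)$, of modulus at most $e^{-c\xi^2}$ on $[-\pi,\pi]$. The third derivative of the Fourier transform of $D\Pi_j$ is therefore bounded by
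$$C\big(|\xi|+j|\xi|+j^2|\xi|^3+j^3|\xi|^5\big)e^{-cj\xi^2}.$$
The integral of this bound over $[-\pi,\pi]$ is bounded uniformly in $j$. Three integrations by parts give $|(D\Pi_j)_i|\le C|i|^{-3}$.

Fix $\tau\in(0,\tau_*)$ and let $k=\lfloor\tau/\Delta t\rfloor$. With $e^n=\frac\lambda2((\sigma^n)^2-\sigma^2)p^n$, equation (2.2) yields
$$p^N=\Pi_k*p^{N-k}+\sum_{j=0}^{k-1}(D\Pi_j)*e^{N-1-j}.$$
Each $e^n$ in the sum has $\ell^1$ norm at most one and vanishes for $|x_i-x_*|\le2\rho$. For $|x_i-x_*|\le\rho$, the sum thus has modulus at most $Ckh^3\le C\tau h$.

Let $I=[x_*-\rho/2,x_*+\rho/2]$. By the local central limit theorem, $f_h$ is within $C\tau+o(1)$ on $I$ of a mixture of Gaussian densities of variance $\sigma^2\tau$. For fixed $\tau$, such mixtures form a precompact subset of $C(I)$. Since $\tau$ is arbitrary, every sequence $h\to0$ has a subsequence along which $f_h$ converges uniformly on $I$ to a continuous function. By Lemma 2.2, this function is the density of $\mu_\phi$ on $I$. This proves the first assertion.

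The lower bound in (3.1) holds because $f_h\,dx$ is absolutely continuous. The upper bound follows from
$$\mu_\phi(F)-\int_Ff_h\le\mu_\phi(\mathbb R\setminus\Omega')+\int_{\Omega'}|f_\phi-f_h|,$$
valid for Borel $F$ and compact $\Omega'\subset\Omega$.

Finally, $\Omega$ is nonempty since $\phi$ is bounded and nonconstant. Take a nonzero continuous $g$ with $0\le g\le\mathbf 1_\Omega$. The strong maximum principle gives $\mu_\phi(\Omega)\ge-S_1(-g)(0)>0$. $\square$

**Corollary 3.1.** If (1.3) holds and $\phi\in C\{M\}$ is nonconstant, then $\mu_\phi$ has a density $f_\phi$, and $\|f_h-f_\phi\|_{L^1}\to0$.

*Proof.* The function $\phi''$ is not identically zero. It belongs to the class with weights $M_{k+2}/M_2$, which also satisfy (1.3). Its zeros are therefore isolated, and Lemma 2.1 gives $\mu_\phi(\{\phi''=0\})=0$. Apply Theorem 3.1. $\square$

In particular, the tree densities for $\phi(x)=\sin3x$ converge in $L^1$.

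## 4 Steering the G-heat Equation by Localized Curvature

This section shows that the evolution of a periodic measurement can be imitated, after a short time, by a measurement that is affine on most of each period. We begin with the linear equation
$$q_s=a(s,x)q_{xx},\qquad\underline a\le a\le\overline a.\tag{4.1}$$
Both $a$ and $q$ are smooth, and "periodic" refers to both. No constant below depends on the smoothness of $a$.

### 4.1 Two estimates for the linear equation

Given $L\ge1$, define
$$Q=(q^2+e^{-2L})^{1/2},\quad r=(Q^2+q_x^2)^{1/2},\quad\kappa=|q_{xx}|/r,\quad y=\operatorname{arsinh}(e^Lq).$$
Then $y_x=q_x/Q$, and
$$|\partial_x\log r|\le1+\kappa,\qquad0\le\log(r/Q)\le\log(1+|y_x|).\tag{4.2}$$
The average over a spatial period is denoted by $\langle\cdot\rangle$.

**Lemma 4.1.** Let $q$ be a periodic solution of (4.1) on $[0,L]\times\mathbb R$, of any period, with $|q|\le1$. Then
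$$\int_{L/2}^L\langle\kappa^2\rangle\,ds\le CL,\qquad\sup_{L/2\le s\le L}\langle|y_x|\rangle\le CL.$$

The proof, in Appendix A.1, uses a Lyapunov functional depending on $q$ and $q_x$, a device that goes back to Zelenyak [20].

For $\gamma\in(0,1/4]$, a *$\gamma$-cutoff* is a smooth $\chi$ with $\mathbf 1_{[-\gamma/2,\gamma/2]}\le\chi\le\mathbf 1_{[-\gamma,\gamma]}$. For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients. In the rest of this section, integrals are over $[-1/2,1/2]$.

**Lemma 4.2.** For each $\gamma\in(0,1/4]$ there is $K=K(\gamma,\underline\sigma,\overline\sigma)\ge1$ with the following property. Let $\chi$ be a $\gamma$-cutoff and $0<\tau\le1$. Let $q$ be a $1$-periodic solution of (4.1) on $[0,\tau]\times\mathbb R$ with $|q|\le1$ and $\|q(\tau,\cdot)\|\ge e^{-1/\tau}$. Then some polynomial $P$ satisfies
$$\deg P\le K/\tau,\qquad|P|_1\le e^{K/\tau},\qquad\int\chi P\,q(\tau,\cdot)\ge1.$$

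The proof, in Appendix A.2, shows that $q(\tau,\cdot)$ is rarely very small and has few significant sign changes. The roots of $P$ are placed at those sign changes.

### 4.2 The nonlinear steering estimate

Control of the linear heat equation by a localized impulse is studied in [13]. One-dimensional equations with measurable, time-independent coefficients are treated in [2]. We pass from Lemma 4.2 to (1.1) by the duality and fixed-point method of Fabre, Puel and Zuazua [5].

**Proposition 4.1.** Let $\gamma,K,\chi,\tau$ be as in Lemma 4.2. For every smooth $1$-periodic $f$ with $\|f''\|\le1$, there are a smooth $1$-periodic $g$ and a polynomial $P$ such that $g''=\chi P$ on $[-1/2,1/2]$ and
$$\deg P\le K/\tau,\qquad|P|_1\le2e^{K/\tau},\qquad\|S_\tau g-S_\tau f\|\le2e^{-1/\tau}.$$

*Proof.* Let $\mathcal K$ be the compact convex set of polynomials that obey the first two bounds and satisfy $\int\chi P=0$. For $P\in\mathcal K$, let $g_P$ be the periodic function of mean zero with $g_P''=\chi P$.

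**Step 1. The linear equation.** Let $T$ be the solution operator of (4.1) from time $0$ to time $\tau$, for a smooth $1$-periodic coefficient $a$. We claim that, for some $P\in\mathcal K$,
$$\inf_{b\in\mathbb R}\|T(f-g_P)-b\|\le e^{-1/\tau}.\tag{4.3}$$
Suppose not. The Hahn–Banach theorem gives a signed measure $m$ on the circle, of mass zero and total variation at most one, such that
$$\min_{P\in\mathcal K}\int T(f-g_P)\,dm>e^{-1/\tau}.$$
Since $\mathcal K$ is compact, we may mollify $m$ and assume it is a smooth function.

Let $q$ be the periodic solution of $q_s=a(\tau-s,x)q_{xx}$ with $q_{xx}(0,\cdot)=m$. Choose its additive constant so that $\int\chi\,q(\tau,\cdot)=0$. The initial datum has oscillation at most one, and $q(\tau,\cdot)$ has a zero. Hence $|q|\le1$ by the maximum principle.

If $z$ is a periodic solution of (4.1), integration by parts shows that $\int z(\tau-s,x)q_{xx}(s,x)\,dx$ is independent of $s$. Therefore
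$$\int(f''-\chi P)\,q(\tau,\cdot)>e^{-1/\tau}\qquad\text{for all }P\in\mathcal K.\tag{4.4}$$
Taking $P=0$ gives $\|q(\tau,\cdot)\|>e^{-1/\tau}$, so Lemma 4.2 provides a polynomial $P_0$. Then $P=P_0-\int\chi P_0/\int\chi$ belongs to $\mathcal K$ and satisfies $\int\chi P\,q(\tau,\cdot)\ge1$. Since $\int f''q(\tau,\cdot)\le1$, this contradicts (4.4).

**Step 2. The fixed point.** Take $\nu=\frac12e^{-1/\tau}$ in (P2). Let $u^P$ and $u^f$ solve the $G^\nu$-equation with data $g_P$ and $f$. Their difference solves (4.1) with
$$a_P=\int_0^1(G^\nu)'\big(\xi u^P_{xx}+(1-\xi)u^f_{xx}\big)\,d\xi .$$
By comparison, (P2) and interpolation, $a_P$ depends continuously on $P$ in every $C^k$ norm.

Assign to $P$ the set of polynomials in $\mathcal K$ that satisfy (4.3) for the coefficient $a_P$. These sets are nonempty and convex, and the assignment has closed graph. Kakutani's theorem gives a fixed point $P$. For this $P$, the function $(u^f-u^P)(\tau,\cdot)$ is within $e^{-1/\tau}$ of a constant $b$. Set $g=g_P+b$. Replacing $G^\nu$ by $G$ adds an error of at most $2\nu$. $\square$

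## 5 Singular Responsive Distributions

We now construct the examples. A periodic target attracts the controlled process to a set of small measure. Proposition 4.1 lets us imitate this target while keeping the measurement affine on most of that set, which leaves room for the next step.

### 5.1 A periodic target and smooth cutoffs

The first lemma accumulates a small bias over widely separated scales, in the spirit of [4, 15].

**Lemma 5.1.** For every $\delta>0$ there are $\Theta\ge1$ and a smooth $1$-periodic $f$ with
$$0\le f\le1,\qquad\int_0^1f<\delta,\qquad\min S_\Theta f>1-\delta.$$

*Proof.* For continuous $1$-periodic $v$, the quantity $\min S_\tau v$ is nondecreasing in $\tau$. Call its limit $m(v)$. The functional $m$ is monotone and $1$-Lipschitz, and $m(S_\tau v)=m(v)$.

Let $g(x)=(1+\cos2\pi x)/2$ and $z_*=m(g)$. For $u=S_\tau g$,
$$\frac d{d\tau}\int_0^1u=\frac{\overline a-\underline a}2\int_0^1|u_{xx}|,$$
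which is positive for small $\tau$. Thus $\int_0^1S_\tau g>1/2$. The $G$-heat flow dominates a linear heat flow, which converges uniformly to the mean. It follows that $z_*>1/2$.

Let $v_0,v_1$ be smooth and $1$-periodic with $v_1\ge0$. For positive integers $k$,
$$S_\tau[v_0+v_1g(k\cdot)]\ge v_0+v_1\min S_{k^2\tau}g-\overline\sigma\sqrt\tau\,(\|v_0'\|+\|v_1'\|).$$
Letting $k\to\infty$ and then $\tau\to0$ gives the first of the relations
$$\liminf_{k\to\infty}m\big(v_0+v_1g(k\cdot)\big)\ge m(v_0+z_*v_1),\qquad\int_0^1\big(v_0+v_1g(k\cdot)\big)\to\int_0^1\big(v_0+\tfrac12v_1\big).\tag{5.1}$$
The second is the Riemann–Lebesgue lemma.

Consider $n$ independent trials with success probabilities $z_1,\dots,z_n$. Let $B(z_1,\dots,z_n)$ be the probability of more than $n(z_*+\frac12)/2$ successes. It is affine and nondecreasing in each variable. For large $n$, we have $B(\frac12,\dots,\frac12)<\delta$ and $B(z_*,\dots,z_*)>1-\delta$. By (5.1), we can choose $k_1,\dots,k_n$ successively so that, for each $j$,
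$$\int_0^1B\big(g(k_1x),\dots,g(k_jx),\tfrac12,\dots,\tfrac12\big)\,dx<\delta,$$
$$m\Big(B\big(g(k_1\cdot),\dots,g(k_j\cdot),z_*,\dots,z_*\big)\Big)>1-\delta.$$
The case $j=n$ gives $f$. $\square$

Suppose now that (1.3) fails. Put
$$[\psi]_b=\sup_{k\ge0}\frac{\|\psi^{(k)}\|}{b^kM_k},\qquad\mathcal B=\{\psi:\ [\psi]_b<\infty\text{ for every }b>0\}\subset C\{M\}.$$
Log-convexity implies that $M_{k-1}/M_k$ is nonincreasing and that $M_jM_{k-j}\le M_k$. Hence
$$[\psi_1\psi_2]_{2b}\le[\psi_1]_b[\psi_2]_b,\qquad[\psi(\cdot/\ell)]_b=[\psi]_{b\ell},\qquad[\psi]_b\le C_{b,M}\big(\|\psi\|+[\psi'']_b\big).\tag{5.2}$$
Summability also gives $kM_{k-1}/M_k\to0$, so $(M_k/k!)^{1/k}\to\infty$. Comparison with the exponential series shows that, for each $b>0$,
$$\sup_{k\ge0}\frac{n^k}{b^kM_k}=e^{o(n)}\qquad(n\to\infty).\tag{5.3}$$

We use the classical mollifier of [6, Section 1.3]. Choose $d_k>0$ with $\sum d_k\le1$ and $d_kM_k/M_{k-1}\to\infty$. Let $\omega$ be the infinite convolution of the uniform densities on $[-d_k,d_k]$, and let $\omega_\rho=\rho^{-1}\omega(\cdot/\rho)$. For bounded $v$,
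$$\|(\omega*v)^{(k)}\|\le\|v\|/(d_1\cdots d_k).$$
Thus $\omega_\rho*v\in\mathcal B$ for every $\rho>0$. In particular, $\mathcal B$ contains cutoff functions at every scale.

### 5.2 One step of the construction

**Proposition 5.1.** Assume that (1.3) fails. Let $\phi\in C_b(\mathbb R)$ be nonconstant and locally affine on a bounded open set $F$. For every $\varepsilon>0$ there are $\psi\in\mathcal B$ supported in $F$ and an open set $F'$ with $\overline{F'}\subset F$ such that $\phi+\psi$ is locally affine on $F'$ and
$$[\psi]_1<\varepsilon,\qquad|F'|<\varepsilon,\qquad\mu_{\phi+\psi}(F')>\mu_\phi(F)-\varepsilon.$$

*Proof.* **Step 1. Parameters.** Fix $\delta\in(0,1/2)$ and make the following choices in order.

1. Choose an open set $F_0$ and $d>0$ with $\overline{F_0}+[-3d,3d]\subset F$ and $\mu_\phi(F_0)>\mu_\phi(F)-\delta$. Put $F_1=F_0+(-d,d)$. Take $\zeta\in\mathcal B$ supported in $F$ with $\mathbf 1_{F_1}\le\zeta\le1$.
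2. By Lemma 2.1, choose $\gamma\le1/4$ so that $\mu(O_{\ell,\gamma})<\delta$ for all $\mu\in\mathcal P$ and all $\ell\le1$. Take a $\gamma$-cutoff $\chi\in\mathcal B$ and the constant $K$ of Lemma 4.2.
3. Take $f$ and $\Theta$ from Lemma 5.1. Choose $\vartheta\in(0,1)$ with $\overline a\vartheta\|f''\|\le\delta$, and put $\Lambda=K/\vartheta$.
4. Choose $\ell\le1$ so small that
$$\frac{d^2}{2\overline\sigma^2\Theta\ell^2}\ge4\Lambda.\tag{5.4}$$

These parameters stay fixed while the integer $n$ tends to infinity.

**Step 2. The perturbation.** Apply Proposition 4.1 to $f(n\cdot)/(n^2\|f''\|)$ with $\tau=\vartheta/n^2$, and multiply by $n^2\|f''\|$. For large $n$, this gives a $1$-periodic $g_n$ with $g_n''=\chi P_n$ on $[-1/2,1/2]$ and
$$\deg P_n\le\Lambda n^2,\qquad|P_n|_1\le e^{2\Lambda n^2},\qquad\|S_sg_n-S_s[f(n\cdot)]\|\le\delta\quad\text{for }s\ge\vartheta/n^2.\tag{5.5}$$
The oscillation of $g_n$ is at most $|P_n|_1$, and the range of $g_n$ contains that of $S_sg_n$. Thus $\|g_n\|\le2+|P_n|_1$.

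On $[-1/2,1/2]$ we have $|P_n^{(k)}|\le(\Lambda n^2)^k|P_n|_1$. By (5.2) and (5.3), $[g_n]_b\le e^{2\Lambda n^2+o(n^2)}$ for each $b>0$. Set
$$\tilde g=g_n(\cdot/\ell),\qquad\tilde f=f(n\,\cdot/\ell),\qquad A_n=e^{-3\Lambda n^2},\qquad\psi_n=A_n\zeta\tilde g,\qquad\phi_n=\phi+\psi_n.$$
Then $[\psi_n]_1\le A_n[\zeta]_{1/2}[g_n]_{\ell/2}\to0$, and $\phi_n$ is locally affine on $F_1\setminus O_{\ell,\gamma}$.

Let $\tau_0=\vartheta\ell^2/n^2$ and $\tau_1=\Theta\ell^2/n^2$. Note that $\overline a\tau_0\|\tilde f''\|\le\delta$. Scaling, (5.5) and Itô's formula give
$$S_{\tau_1}\tilde g\ge1-2\delta,\qquad S_{\tau_0}\tilde g\le\tilde f+2\delta.\tag{5.6}$$

**Step 3. The perturbation determines the control.** Let $Y$ be admissible with $Y_0=x\in F_0$. On $[x-d,x+d]$, the function $\phi$ is affine and $\psi_n=A_n\tilde g$. Moreover, $A_n\|\tilde g\|\to0$. Stop $Y$ when it leaves this interval. By (2.1) and (5.4),
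$$E[\phi_n(Y_{\tau_1})]=\phi(x)+A_nE[\tilde g(Y_{\tau_1})]+O(e^{-4\Lambda n^2}).\tag{5.7}$$
The error is $o(A_n)$, uniformly in $x$ and $Y$. The same estimate holds conditionally on any time interval of length $\tau_1$.

Now let $Y$ start at $0$ and be optimal for $\phi_n$. Put $t=1-\tau_1$ and $t'=1-\tau_0$. By (P3),
$$E[\phi_n(Y_1)\mid\mathcal F_t]=S_{\tau_1}\phi_n(Y_t).$$
Apply (5.7) to both sides and use (5.6). For large $n$,
$$E[\tilde g(Y_1)\mid\mathcal F_t]\ge1-3\delta\qquad\text{on }\{Y_t\in F_0\}.$$
On the other hand, (P3), (5.6) and Itô's formula give
$$E[\tilde g(Y_1)\mid\mathcal F_{t'}]\le S_{\tau_0}\tilde g(Y_{t'})\le\tilde f(Y_{t'})+2\delta\le E[\tilde f(Y_1)\mid\mathcal F_{t'}]+3\delta.$$
Hence $E[1-\tilde f(Y_1)\mid\mathcal F_t]\le6\delta$ on $\{Y_t\in F_0\}$. By Markov's inequality,
$$\Pr\big(Y_t\in F_0,\ \tilde f(Y_1)\le\tfrac12\big)\le12\delta.\tag{5.8}$$

**Step 4. The new set.** Define
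$$F'=\big(F_1\cap\{\tilde f>\tfrac12\}\big)\setminus O_{\ell,\gamma}.$$
This set is open, its closure lies in $F$, and $\phi_n$ is locally affine on it. Also,
$$|F'|\le2\int_{F_1}\tilde f\le2\delta(1+\operatorname{diam}F).$$

By Proposition 2.1, the law of $Y_1$ tends weakly to $\mu_\phi$. So does the law of $Y_t$, since $\tau_1\to0$. Therefore $\liminf_n\Pr(Y_t\in F_0)\ge\mu_\phi(F_0)$. Combining this with (2.1), (5.8) and the choice of $\gamma$, we obtain
$$\mu_{\phi_n}(F')\ge\mu_\phi(F)-14\delta-o(1).$$
Take $\delta$ small and then $n$ large. $\square$

### 5.3 The sharp regularity threshold

**Theorem 5.1 (Singular responsive distributions).** Assume that (1.3) fails, and let $0<\varepsilon<1$. There are a nonzero compactly supported $\phi\in C\{M\}$ and a compact set $Z$ such that
$$|Z|=0,\qquad\mu_\phi(Z)\ge1-\varepsilon.$$
For each $\alpha\in(0,1)$, such measurements are dense in $C_c^\infty(\mathbb R)$ for the $C^{1,\alpha}$ norm.

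*Proof.* Fix a nonzero $v\in C_c^\infty(\mathbb R)$. By Chebyshev's inequality and Lemma 2.1, there are $\rho>0$ and $\gamma\le1/4$ such that
$$F_0=(-\rho,\rho)\setminus O_{\ell,\gamma}$$
satisfies $\mu(F_0)>1-\varepsilon/2$ for all $\mu\in\mathcal P$ and $\ell\le1$.

Let $\phi_0$ be the convolution of $\omega_{\gamma\ell}$ with the piecewise linear interpolant of $v$ on $\ell\mathbb Z$. Then $\phi_0\in\mathcal B$ has compact support and is locally affine on $F_0$. As $\ell\to0$, it tends uniformly to $v$, while $\|\phi_0''\|\le\|\omega\|\,\|v''\|/\gamma$. By interpolation, it tends to $v$ in $C^{1,\alpha}$. Fix a small $\ell$, and let $0<\eta<\min(\varepsilon/2,\|\phi_0\|)$.

Apply Proposition 5.1 repeatedly, with tolerances $2^{-j}\eta$ for $j\ge1$. We obtain functions $\phi_j=\phi_{j-1}+\psi_j$ and open sets $F_j$, with $\phi_j$ locally affine on $F_j$ and
$$\overline{F_j}\subset F_{j-1},\qquad[\psi_j]_1<2^{-j}\eta,\qquad|F_j|<2^{-j}\eta,\qquad\mu_{\phi_j}(F_j)>1-\varepsilon.$$
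The limit $\phi=\phi_0+\sum_j\psi_j$ satisfies $[\phi-\phi_0]_1\le\eta$, so it lies in $C\{M\}$. All $\phi_j$ and $\phi$ are nonzero and compactly supported, hence nonconstant.

The set $Z=\bigcap_j\overline{F_j}$ is compact and null. By Proposition 2.1, for each $j$,
$$\mu_\phi(\overline{F_j})\ge\limsup_{k\to\infty}\mu_{\phi_k}(\overline{F_j})\ge1-\varepsilon.$$
Thus $\mu_\phi(Z)\ge1-\varepsilon$. Taking $\ell$ and $\eta$ small proves the density statement. $\square$

**Theorem 5.2 (Sharp threshold).** Let $0<\underline\sigma<\overline\sigma$, let $M$ be positive and log-convex with $M_0=1$, and let Assumption 2.1 hold. The following are equivalent.

1. The class $C\{M\}$ is quasianalytic.
2. For every nonconstant $\phi\in C\{M\}$, the responsive distribution has a density.
3. For every nonconstant $\phi\in C\{M\}$, we have $d_{TV}(f_h\,dx,\mu_\phi)\to0$.

If these conditions fail, then for each $\varepsilon\in(0,1)$ some nonzero compactly supported $\phi\in C\{M\}$ satisfies
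$$d_{TV}(f_h\,dx,\mu_\phi)\ge1-\varepsilon\quad\text{for every }h,\qquad\lim_{h\to0}\|f_h\|_{L^p}=\infty\quad\text{for every }p>1.$$

*Proof.* Corollary 3.1 shows that (1) implies (2) and (3). If (1) fails, take $\phi$ from Theorem 5.1. It violates (2), and the lower bound in (3.1) shows that it violates (3) by the stated amount. If $f_h$ were bounded in $L^p$ along a sequence $h\to0$, weak compactness and Lemma 2.2 would give $\mu_\phi$ a density. $\square$

By Theorem 3.1, no nonconstant $C_b^2$ measurement has a purely singular responsive distribution. Hence $\varepsilon=0$ is impossible in Theorem 5.1. Just below $C^2$, however, pure singularity is typical.

**Theorem 5.3 (Generic singularity).** Let $\mathcal X$ be $C_0(\mathbb R)$, or the closure of $C_c^\infty(\mathbb R)$ in the $C^{1,\alpha}$ norm with $0<\alpha<1$. For all $\phi$ in a dense $G_\delta$ subset of $\mathcal X$, the measure $\mu_\phi$ is purely singular and has no atoms.

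*Proof.* Let $\mathcal U_k$ consist of the nonzero $\phi\in\mathcal X$ for which some open set $F$ satisfies $|F|<1/k$ and $\mu_\phi(F)>1-1/k$. This set is open by Proposition 2.1. It is dense by Theorem 5.1 with $M_j=(j!)^2$. Baire's theorem shows that $\bigcap_k\mathcal U_k$ is dense, and its members have purely singular laws. Lemma 2.1 excludes atoms. $\square$

## 6 Conclusions

For one-dimensional $G$-normal variables with $0<\underline\sigma<\overline\sigma$, the weak\* convergence in [11] cannot be improved to total variation convergence for all smooth, compactly supported measurements. The obstruction lies in the responsive distribution itself, so it affects every method that approximates this law by densities.

Within a log-convex Denjoy–Carleman class, and at a fixed, strictly stable mesh ratio, the improvement holds for all nonconstant measurements exactly when the class is quasianalytic. We have not determined the $L^1$ rate in that case, nor the Hausdorff dimension of the singular sets in the other.

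## References

[1] S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.* 20, 1967.

[2] G. Alessandrini and L. Escauriaza. Null-controllability of one-dimensional parabolic equations. *ESAIM Control Optim. Calc. Var.* 14, 2008.

[3] Y. Dolinsky, M. Nutz and H. M. Soner. Weak approximation of G-expectations. *Stochastic Process. Appl.* 122, 2012.

[4] E. B. Fabes and C. E. Kenig. Examples of singular parabolic measures and singular transition probability densities. *Duke Math. J.* 48, 1981.

[5] C. Fabre, J.-P. Puel and E. Zuazua. Approximate controllability of the semilinear heat equation. *Proc. Roy. Soc. Edinburgh Sect. A* 125, 1995.

[6] L. Hörmander. *The Analysis of Linear Partial Differential Operators I.* Springer, 1983.

[7] M. Hu and Y. Sun. Explicit positive solutions to G-heat equations and the application to G-capacities. arXiv:1908.01168.

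[8] M. Hu, F. Wang and G. Zheng. Quasi-continuous random variables and processes under the G-expectation framework. *Stochastic Process. Appl.* 126, 2016.

[9] N. V. Krylov. *Controlled Diffusion Processes.* Springer, 1980.

[10] N. V. Krylov. On parabolic equations in one space dimension. arXiv:1505.02330.

[11] Z. Pei, S. Peng, X. Yue and X. Zheng. Responsive distribution of G-normal random variables. arXiv:2604.09103.

[12] S. Peng. *Nonlinear Expectations and Stochastic Calculus under Uncertainty.* Springer, 2019.

[13] K. D. Phung, G. Wang and Y. Xu. Impulse output rapid stabilization for heat equations. *J. Differential Equations* 263, 2017.

[14] W. Rudin. *Real and Complex Analysis*, third edition. McGraw-Hill, 1987.

[15] M. V. Safonov. An example of a diffusion process with singular distribution at some given time. *Abstracts of the Third Vilnius Conference on Probability Theory and Mathematical Statistics*, 133–134, 1981.

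[16] Y. Song. A Berry–Esseen bound of order $(1+\log n)/\sqrt n$ for Peng's central limit theorem. arXiv:2610.15419.

[17] D. W. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes.* Springer, 1979.

[18] H. J. Sussmann. A weak regularity theorem for real analytic optimal control problems. *Rev. Mat. Iberoamericana* 2, 1986.

[19] L. Wang. On the regularity theory of fully nonlinear parabolic equations: II. *Comm. Pure Appl. Math.* 45, 1992.

[20] T. I. Zelenyak. Stabilization of solutions of boundary value problems for a second-order parabolic equation with one space variable. *Differential Equations* 4, 1968.

## Appendix A: Remaining Proofs

### A.1 Proof of Lemma 4.1

Let $\eta(\xi)=\int_0^\xi\arctan z\,dz$, so that $0\le\eta(\xi)\le\frac\pi2|\xi|$ and $|\xi|\le C(1+\eta(\xi))$. Define
$$\Phi(s)=\langle\eta(y_x)+1-\log Q\rangle .$$
We have $0\le1-\log Q\le1+L$ and $|y|\le2L$. Direct differentiation gives
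$$y_s=\frac{q_s}Q,\qquad\partial_x\arctan y_x=\frac Q{r^2}\Big(q_{xx}-\frac{qq_x^2}{Q^2}\Big).\tag{A.1}$$
Integrating by parts, we find
$$\Phi'=-\Big\langle\frac{q_s}{r^2}\Big(q_{xx}-\frac{qq_x^2}{Q^2}\Big)+\frac{qq_s}{Q^2}\Big\rangle=-\Big\langle\frac{aq_{xx}(q_{xx}+q)}{r^2}\Big\rangle\le-c\langle\kappa^2\rangle+C.\tag{A.2}$$

At a fixed time, consider a component of $\{|y_x|>1\}$ on which $|y_x|$ exceeds $2$ somewhere. It is a proper arc of the circle, since $y_x$ has a zero. On this arc $y$ is monotone, so the arc contributes at most $4L$ to $\int|y_x|$. It contributes at least $\arctan2-\arctan1$ to $\int|\partial_x\arctan y_x|$, whose integrand is at most $1+\kappa$ by (A.1). Summing over these components gives
$$\langle|y_x|\rangle\le2+CL\langle1+\kappa\rangle,\qquad\text{and hence}\qquad\Phi\le CL\big(1+\langle\kappa^2\rangle^{1/2}\big).$$
Together with (A.2) and Young's inequality, this yields
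$$(s^2\Phi)'\le-\tfrac c2s^2\langle\kappa^2\rangle+CL^2,\qquad0\le s\le L.$$
Integration from $0$ bounds both $\int_{L/2}^L\langle\kappa^2\rangle\,ds$ and $\sup_{[L/2,L]}\Phi$ by $CL$. Since $\langle|y_x|\rangle\le C(1+\Phi)$, the lemma follows. $\square$

### A.2 Proof of Lemma 4.2

Let $\beta\in(0,1/2)$, to be fixed in terms of $\gamma,\underline\sigma,\overline\sigma$. Set
$$R=\beta^{-3}/\tau,\qquad L=R^2\tau=\beta^{-6}/\tau .$$
Thus $R=\beta^3L$ and $L\ge\beta^{-6}$. In Steps 1 and 2 we replace $q$ by $q(s/R^2,x/R)$, which is an $R$-periodic solution on $[0,L]\times\mathbb R$.

**Step 1. A lower bound shortly before the final time.** By Lemma 4.1, some $s_0\in[L-\beta^4L,L]$ satisfies $\langle\kappa^2\rangle(s_0)\le C\beta^{-4}$. By (4.2), the oscillation of $\log r(s_0,\cdot)$ is at most $C\beta^{-2}R=C\beta L$. The maximum principle gives $\max r(s_0,\cdot)\ge e^{-1/\tau}$. Hence
$$-\log r(s_0,\cdot)\le C\beta L.\tag{A.3}$$

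**Step 2. Passage to the final time.** Regard $J=Q+\beta r$ and $\Gamma=-\log J$ as functions of $q$ and $\xi=q_x$. We have $J\ge\max(Q,\beta r)$ and $|J_q|\le2$. Consequently,
$$|\Gamma_q|\le\frac2{\beta r},\qquad|\xi\Gamma_{\xi q}|=\Big|\frac{\beta\xi^2q}{r^3J}+\frac{\beta\xi^2J_q}{rJ^2}\Big|\le\frac3{\beta r},\qquad-\Gamma_{\xi\xi}\le\frac{\beta Q^2}{r^3J}\le\frac\beta{r^2}.$$
It follows that
$$\frac d{ds}\langle\Gamma\rangle=\big\langle(\Gamma_q-q_x\Gamma_{\xi q}-q_{xx}\Gamma_{\xi\xi})\,aq_{xx}\big\rangle\le C\langle\beta\kappa^2+\beta^{-1}\kappa\rangle\le C\beta\langle\kappa^2\rangle+C\beta^{-3}.$$
By Lemma 4.1, the integral of the right side over $[s_0,L]$ is at most $C\beta L$. By (A.3),
$$\langle\Gamma\rangle(s_0)\le\log(1/\beta)+C\beta L\le C\beta L.$$
Since $J\le2r$, we obtain $\langle-\log r\rangle(L)\le C\beta L$.

Jensen's inequality, (4.2) and Lemma 4.1 give $\langle\log(r/Q)\rangle(L)\le\log(1+CL)\le C\beta L$. Therefore
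$$\langle1-\log Q\rangle(L)\le C\beta L.\tag{A.4}$$

**Step 3. The polynomial.** Return to the original variables at time $\tau$, and work on $[-1/2,1/2]$. By (A.4) and Markov's inequality, $|\{Q\le e^{-L/4}\}|\le C\beta$. By Lemma 4.1, the total variation of $y$ is at most $CLR$.

Let $\hat q=\operatorname{sgn}(q)(|q|-e^{-L/2})^+$. Between two points where $\hat q$ has opposite signs, $y$ changes by at least $2\operatorname{arsinh}(e^{L/2})\ge L$. Thus $\hat q$ has $k\le CR$ sign changes. Choose $\xi_1,\dots,\xi_k\in[-1/2,1/2]$ and a sign such that
$$P_0(x)=\pm\prod_{j=1}^k(x-\xi_j)\qquad\text{satisfies}\qquad P_0\hat q\ge0 .$$
We have $|P_0|\le1$ on the interval, $|P_0|_1\le2^k$, and $\int-\log|P_0|\le Ck\le C\beta^3L$. Hence $|\{|P_0|\le e^{-L/8}\}|\le C\beta^3$.

For small $\beta$, both $Q>e^{-L/4}$ and $|P_0|>e^{-L/8}$ therefore hold on a subset of $[-\gamma/2,\gamma/2]$ of measure at least $\gamma/2$. On this subset,
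$$|\hat q|\ge Q-e^{-L}-e^{-L/2}\ge\tfrac12e^{-L/4}.$$
Since $|q-\hat q|\le e^{-L/2}$ and $L\ge\beta^{-6}$, a further reduction of $\beta$ gives
$$\int\chi P_0\,q(\tau,\cdot)\ge\frac\gamma4e^{-3L/8}-e^{-L/2}\ge e^{-L/2}.$$
The polynomial $P=e^{L/2}P_0$ has the required properties with $K=C\beta^{-6}$. $\square$

### A.3 Proof of Proposition 2.1

We use only (P1)–(P4) and Lemma 4.1. Let $w=u_\tau=G(u_{xx})$; up to a factor of two, this is the auxiliary variable of [11]. By (P2), $w$ is the locally uniform limit of the functions $w^\nu=u_\tau^\nu$. These solve (4.1) with coefficient $(G^\nu)'(u_{xx}^\nu)$ and are uniformly bounded away from $\tau=0$.

**Step 1. For almost every $\tau$, either $w(\tau,\cdot)\equiv0$ or its zero set is null.** Let $q$ solve (4.1) on $[0,1]\times\mathbb R$ with $|q|\le1$, and let $I$ be a bounded interval. We claim that, for $L$ large in terms of $I$,
$$\int_{1/2}^1\int_I\int_I|\log Q(s,x)-\log Q(s,x')|\,dx\,dx'\,ds\le C_IL^{3/4}.\tag{A.5}$$

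Put $\rho=4\overline\sigma\sqrt L$, and suppose $I\subset[-\rho/2,\rho/2]$. Replace $a$ and $q(0,\cdot)$ by smooth $4\rho$-periodic functions that obey the same bounds and are unchanged for $|x|\le\rho$. By the stochastic representation and (2.1), this changes $q$ on $[0,1]\times I$ by at most $4e^{-2L}\le e^{-L}$. It thus changes $\log Q$ there by at most one, so we may assume that $q$ is periodic.

Multiply time by $L$ and space by $\sqrt L$. The period becomes $R=16\overline\sigma L$, and $I$ becomes $I'=\sqrt L\,I$. By (4.2),
$$\operatorname{osc}_{I'}\log r\le|I'|+\big(|I'|R\langle\kappa^2\rangle\big)^{1/2},\qquad\frac1{|I'|}\int_{I'}\log\frac rQ\le\log\Big(1+\frac{R\langle|y_x|\rangle}{|I'|}\Big).$$
Averaging over $[L/2,L]$ and applying Lemma 4.1 proves (A.5).

Apply (A.5) to $w^\nu$ on $[\tau_0,3\tau_0]$, after rescaling and normalization, and let $\nu\to0$. Then divide by $L$ and let $L\to\infty$. The function $-L^{-1}\log Q$ tends to $\mathbf 1_{\{w=0\}}$. By Fatou's lemma, for almost every $\tau\in[2\tau_0,3\tau_0]$ this indicator is almost everywhere constant on the interval considered. The interval and $\tau_0$ are arbitrary, so Step 1 follows.

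**Step 2. No time slice of $w$ vanishes identically.** We use the logarithmic convexity method of [1].

Test the equation for $w^\nu$ against $\zeta^4w_{xx}^\nu$, where $\zeta$ is a space-time cutoff. This bounds $w_x^\nu$, $w_{xx}^\nu$ and $w_\tau^\nu$ in $L^2$ on boxes away from $\tau=0$, uniformly in $\nu$ and under spatial translations. These bounds pass to $w$.

Let $a(w)=\overline a$ for $w\ge0$ and $a(w)=\underline a$ otherwise. Then $w_\tau=a(w)w_{xx}$ almost everywhere. This follows by passing to the limit on $\{w\ne0\}$, while both sides vanish almost everywhere on $\{w=0\}$.

With $\varrho(x)=1/\cosh x$, define at each time
$$(v_1,v_2)=\int_{\mathbb R}\frac{\varrho\,v_1v_2}{a(w)},\qquad H=(w,w),\qquad\mathcal D=\int_{\mathbb R}\varrho\,w_x^2,\qquad z=\frac{a(w)\varrho'w_x}{2\varrho}.$$
We have $(z,z)\le C\mathcal D$. The function $w^2/a(w)$ is $C^1$ in $w$. By the bounds above, $H$ and $\mathcal D$ are locally absolutely continuous, and
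$$H'=2(w_\tau,w),\qquad\mathcal D=-(w_\tau+2z,w),\qquad\mathcal D'=-2(w_\tau+2z,w_\tau).$$
With $v=w_\tau+z$, the Cauchy–Schwarz inequality gives
$$\mathcal D'H-\mathcal DH'=2\big[(v,w)^2-(v,v)H\big]+2\big[(z,z)H-(z,w)^2\big]\le C\mathcal DH.$$
Also, $H'=-2\mathcal D-4(z,w)\ge-C(\mathcal D+H)$. While $H>0$, we therefore have
$$(\mathcal D/H)'\le C\,\mathcal D/H,\qquad(\log H)'\ge-C(1+\mathcal D/H).$$
Once positive, $H$ cannot reach zero in finite time.

If $H(\tau)=0$, then $u(\tau,\cdot)$ is bounded and affine, hence constant. Since $\phi$ is nonconstant, $H>0$ for all small $\tau>0$, and thus for all $\tau>0$.

**Step 3. Uniqueness and stability.** Steps 1 and 2 show that $\{u_{xx}=0\}$ is null. By (P3) and (P4), every optimal $Y$ satisfies $\sigma_t=\sigma^*(t,Y_t)$ for almost every $t$, almost surely. It therefore solves (1.2), whose solution is unique in law. Hence $\mu_\phi$ is the only maximizer.

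If $\|\phi_n-\phi\|\to0$, every weak limit point of $\mu_{\phi_n}$ in the compact set $\mathcal P$ maximizes $\int\phi\,d\mu$. It must equal $\mu_\phi$. $\square$
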